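# Testing Against Independence at Positive Cooperation Rates: The First-Order Region for Highly Correlated Gaussians and the Suboptimality of Fixed-Letter Quantization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor broadcasts a rate-limited message to two detectors, and Detector 1 sends a rate-limited message to Detector 2. The detectors' observations are independent of each other, and both detectors test against independence from the sensor's observation. Escamilla, Wigger, and Zaidi showed that at zero cooperation rate a single-letter quantization scheme attains all achievable Type-II error exponents. We show that this fails at every pair of positive rates, and that no fixed number of letters repairs it. For every $k$ there is a finite-alphabet source, depending on $k$ and on the rates, for which the $k$-letter extension of the scheme is strictly suboptimal.

For scalar Gaussian sources we determine the exponents region in closed form, to first order as the correlation between the sensor and Detector 1 tends to one at fixed rates. In this limit, the gain from the cooperation rate can exceed that of Gaussian test channels by an arbitrarily large factor. The two exponents also exhibit a tradeoff that is absent at zero cooperation rate. The optimal test channels contain a polyhedral term built from the quantizer of Detector 1. The converse rests on a sharp strengthening of Stam's inequality for scores that can be described at finite rate.

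## I. Introduction

Hypothesis testing under a communication constraint was formulated by Ahlswede and Csiszár [1] for one sensor and one detector. They found the optimal Type-II error exponent for *testing against independence*, where it suffices to quantize the sensor's observation. For general hypotheses, Han [2] refined the analysis of quantization, and Shimokawa, Han, and Amari [3] added binning. Binning is optimal for testing against conditional independence [4]. Quantization alone is now known to be optimal whenever one of the two hypotheses is a product distribution; see Wu and Watanabe [5] and the concurrent work cited there.

Among the network extensions, Wigger and Timo [6] solved testing against independence for two detectors that do not communicate, and Zhao and Lai [7] studied cascaded encoders serving one detector. Our starting point is the work of Escamilla, Wigger, and Zaidi [8], [9], in which a sensor broadcasts at rate $R_1$ and Detector 1 helps Detector 2 at rate $R_2$. They gave a two-layer quantization scheme for all rates. They proved it optimal for testing against independence under two assumptions: the detectors' observations are independent, and $R_2=0$. Whether these assumptions can be relaxed is raised in [9, Remark 1], and both papers point to binning as the obstacle.

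In this paper we keep the first assumption and remove the second. Both detectors maximize their exponents under the independence hypothesis, which is called *coherent detection* in [8]. An obstacle of a different kind appears: the sensor should design its message so that what Detector 1 has to say afterwards is easy to compress.

Our first result determines the value of this strategy for scalar Gaussian sources. Let $1-\tau$ and $\eta\tau$, with $\tau,\eta\in(0,1)$, be the squared correlations of the sensor's observation with those of Detectors 1 and 2. For fixed $\eta$ and fixed $R_1,R_2>0$, we find the whole exponents region up to terms $o(\tau)$ as $\tau\to0$. In this limit the gain over zero-rate cooperation is $1/(1-\eta e^{-2R_2})$ times the gain of Gaussian test channels. Detector 2 can collect this gain only at the expense of Detector 1.

Our second result is that, in the same limit, the $k$-letter extension of the scheme of [8] loses at least a constant times $\tau/k$. Consequently, for all positive rates and every $k$, the $k$-letter extension is strictly suboptimal for some finite-alphabet source with independent detector observations.

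Gains from short inner blocks are known in distributed source coding with nearly common components [10], [11]. Gains from structured quantizers are known for differences of highly correlated Gaussians [12]. As in [10], [11], we use the fact that a quantizer of fixed dimension is insensitive to small noise. The new ingredients are a test channel whose log-density contains that quantizer, and a matching converse.

The converse bounds the deficit in Stam's inequality [13] from below in terms of the compressibility of the score. The closest inequalities known to us are those of Courtade [14], Eldan [15], and Barnes and Özgür [16]. The first also involves a description of a noisy observation, but has Gaussian extremizers. The second bounds a log-Sobolev deficit from above by the complexity of the score. The third bounds Fisher information by mutual information. Our proof uses the Föllmer drift, as in [17], together with the I-MMSE identity [18] and the single-crossing property [19], [20].

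### A. Paper Organization

Section II states the problem. Section III gives the Gaussian region and the scheme that attains it. Section IV treats finite-letter extensions, and Section V presents the inequality behind the converses. Section VI concludes. The proofs are in the appendices.

### B. Notation

Logarithms are natural. We write $X^n=(X_1,\dots,X_n)$, and $A - B - C$ denotes a Markov chain. The symbols $H$, $h$, $I$, and $D$ denote entropy, differential entropy, mutual information, and divergence. They are computed under the null hypothesis unless another law is indicated. The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Auxiliary random variables take values in standard Borel spaces.

## II. Formal Problem Statement

The Sensor, Detector 1, and Detector 2 observe $X^n$, $Y_1^n$, and $Y_2^n$, respectively. The alphabets are finite or equal to $\mathbb R$. The triples are i.i.d. with law

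$$
\mathcal H=0:\ P=P_{Y_1}P_{Y_2}P_{X|Y_1Y_2},\qquad\qquad \mathcal H=1:\ \bar P=P_XP_{Y_1}P_{Y_2}. \tag{1}
$$

The Sensor sends $M_1$ to both detectors, and Detector 1 sends $M_2$ to Detector 2, where

$$
M_1=\phi_{1,n}(X^n)\in\{1,\dots,\mathsf W_{1,n}\},\qquad M_2=\phi_{2,n}(M_1,Y_1^n)\in\{1,\dots,\mathsf W_{2,n}\}. \tag{2}
$$

Detector 1 forms its guess $\hat{\mathcal H}_1$ from $(M_1,Y_1^n)$. Detector 2 forms $\hat{\mathcal H}_2$ from $(M_1,M_2,Y_2^n)$. The error probabilities are

$$
\alpha_{i,n}=\Pr[\hat{\mathcal H}_i=1\mid\mathcal H=0],\qquad \beta_{i,n}=\Pr[\hat{\mathcal H}_i=0\mid\mathcal H=1].
$$

**Definition 1 (Exponents Region).** A nonnegative pair $(\theta_1,\theta_2)$ is achievable if some sequence of encoding and decision functions satisfies, for $i=1,2$,

$$
\alpha_{i,n}\to0,\qquad \liminf_{n\to\infty}-\tfrac1n\log\beta_{i,n}\ge\theta_i,\qquad \limsup_{n\to\infty}\tfrac1n\log\mathsf W_{i,n}\le R_i .
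$$

The closure of the set of achievable pairs is $\mathcal E(R_1,R_2)$. Its largest second coordinate is denoted $\theta_2^\star$.

### A. A Multi-Letter Description

Let $\mathcal S_k(R_1,R_2)$ be the set of pairs $(U,V)$ satisfying

$$
U - X^k - (Y_1^k,Y_2^k),\qquad V - (U,Y_1^k) - (X^k,Y_2^k), \tag{3}
$$

$$
I(U;X^k)\le kR_1,\qquad I(V;Y_1^k|U)\le kR_2. \tag{4}
$$

**Definition 2 ($k$-Letter Region).** The region $\mathcal E^{(k)}(R_1,R_2)$ is the closure of the set of nonnegative pairs such that, for some $(U,V)\in\mathcal S_k(R_1,R_2)$,

$$
k\theta_1\le I(U;Y_1^k),\qquad k\theta_2\le I(U;Y_1^k)+I(U,V;Y_2^k). \tag{5}
$$

Its largest second coordinate is denoted $\theta_2^{(k)}$.

**Remark 1.** Under (1), the inner bound of [8, Theorem 9] is exactly $\mathcal E^{(1)}$; see Appendix A. By [8, Theorem 7], $\mathcal E(R_1,0)=\mathcal E^{(1)}(R_1,0)$ for finite alphabets. Definition 2 places no bound on the auxiliary alphabets, so it includes time sharing.

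A *quantized version* of a real-valued source is obtained by partitioning each of the three alphabets into finitely many intervals of positive length. It again satisfies (1). The next proposition follows from the arguments of [8] and standard approximation.

**Proposition 1.** For $R_1,R_2>0$,

$$
\mathcal E(R_1,R_2)=\operatorname{cl}\bigcup_{k\ge1}\mathcal E^{(k)}(R_1,R_2). \tag{6}
$$

Moreover, the $k$-letter region of a real-valued source is the closure of the union of the $k$-letter regions of its quantized versions.

*Proof:* See Appendix A. ∎

## III. Results for Highly Correlated Gaussian Sources

In this section, under $\mathcal H=0$,

$$
X=Y_1+Y_2+N,\qquad Y_1\sim\mathcal N(0,1-\tau),\quad Y_2\sim\mathcal N(0,\eta\tau),\quad N\sim\mathcal N\big(0,(1-\eta)\tau\big). \tag{7}
$$

The three summands are independent, and $\tau,\eta\in(0,1)$. Up to scaling, (7) covers every nondegenerate centered Gaussian triple in which $Y_1$ and $Y_2$ are independent and both are correlated with $X$.

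### A. The Exponents Region to First Order

For $\xi\in[0,1]$, define

$$
J_\xi=e^{2R_1}-1+\xi^2\,\frac{4\sinh^2R_1}{e^{2R_2}-1},\qquad B_\xi=(1-\xi)^2\,\frac{4\sinh^2R_1}{e^{2R_2}}. \tag{8}
$$

Let $\mathcal D$ be the closed set of pairs $(d_1,d_2)$ such that, for some $\xi\in[0,1]$,

$$
d_1\ge J_\xi,\qquad d_2\ge(1-\eta)J_\xi+\eta B_\xi. \tag{9}
$$

The second bound is uniquely minimized at $\xi^\star=\eta(e^{2R_2}-1)/(e^{2R_2}-\eta)\in(0,1)$, where it equals

$$
d^\star=(1-\eta)\left(e^{2R_1}-1+\frac{4\eta\sinh^2R_1}{e^{2R_2}-\eta}\right). \tag{10}
$$

**Theorem 2 (First-Order Gaussian Region).** Consider the source (7) with fixed $\eta\in(0,1)$ and fixed $R_1,R_2>0$. Given $(d_1,d_2)\in\mathbb R^2$, put $\theta_i=R_1-\tau d_i/2$.

a) If $(d_1,d_2)$ lies in the interior of $\mathcal D$, there is a $k$ such that $(\theta_1,\theta_2)\in\mathcal E^{(k)}(R_1,R_2)\subseteq\mathcal E(R_1,R_2)$ for all sufficiently small $\tau$.

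b) If $(d_1,d_2)\notin\mathcal D$, then $(\theta_1,\theta_2)\notin\mathcal E(R_1,R_2)$ for all sufficiently small $\tau$.

c) As $\tau\to0$,

$$
\theta_2^\star=R_1-\frac\tau2\,d^\star+o(\tau). \tag{11}
$$

*Proof:* The scheme of the next subsection is analyzed in Appendix C. This proves a) and the lower bound in c). The converse is in Appendix D. ∎

The blocklength tends to infinity first, at fixed $\tau$. The converse therefore places no restriction on the codes.

### B. A Scheme with a Polyhedral Test Channel

*Preliminaries:* Fix $\xi\in(0,1)$, a rate $R_2'\in(0,R_2)$, and a large dimension $k$. Put

$$
s=\frac1{e^{2R_1}-1},\qquad s'=\frac1{e^{2(R_1+R_2')}-1},\qquad \rho=\sqrt{1-s'/s}. \tag{12}
$$

By the sphere-covering theorem [21], there are finite subsets $\mathcal C$ of the sphere of radius $\sqrt k$ in $\mathbb R^k$ with

$$
\max_{c\in\mathcal C}\langle c,w\rangle\ge\rho\sqrt k\,|w|\ \text{ for all }w,\qquad \frac1k\log|\mathcal C|\to-\frac12\log(1-\rho^2). \tag{13}
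$$

Let $q(w)$ be the maximizing codeword, with ties broken in a fixed order. Let $W$ be independent of the sources, with density proportional to $e^{-\psi}$, where

$$
\psi(w)=\frac a2|w|^2+b\max_{c\in\mathcal C}\langle c,w\rangle,\qquad a=\frac{1-\xi}{s},\quad b=\frac{\xi}{\rho\sqrt s}. \tag{14}
$$

We rescale $W$ by a factor close to one, specified in Appendix C, and set

$$
U=X^k+W,\qquad V=q(U-Y_1^k). \tag{15}
$$

After the discretization of Appendix A, the two-layer scheme of [8] is run on blocks of $k$ letters with these auxiliaries.

*Sensor:* It sends the index of a $U$-codeword that is jointly typical with its observation, or a rejection symbol if there is none.

*Detector 1:* It accepts $\mathcal H=0$ if this codeword is jointly typical with its own observation. In that case it looks for a jointly typical $V$-codeword and forwards its index. If either step fails, it forwards a rejection symbol.

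*Detector 2:* It accepts $\mathcal H=0$ if it receives no rejection and both codewords are jointly typical with its observation.

The choice (14) is explained by the score of the test channel,

$$
S=\nabla_x\log p(U|x)\big|_{x=X^k}=aW+b\,q(W). \tag{16}
$$

To first order in $\tau$, both exponents decrease with the energy of $S$. Detector 2 regains a fraction $\eta$ of the energy of its best estimate of $S$. For $\xi=0$ the score is Gaussian. For $\xi>0$, part of it is a codeword that Detector 1 can convey exactly. By (8), this raises the energy by order $\xi^2$ and lowers the estimation error by order $\xi$.

### C. Benefits of Cooperation

At $R_2=0$, the bounds (5) with $k=1$ become $I(U;Y_1)$ and $I(U;Y_1)+I(U;Y_2)$. By the conditional entropy power inequality, the same Gaussian $U$ maximizes both, so the region is a rectangle. Its second side is

$$
\theta_2^\circ=R_1-\frac\tau2\Big((1-\eta)(e^{2R_1}-1)+4\eta\sinh^2R_1\Big)+O(\tau^2).
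$$

Theorem 2 gives the value of a positive cooperation rate:

$$
\theta_2^\star-\theta_2^\circ=2\eta\tau\sinh^2R_1\cdot\frac{1-e^{-2R_2}}{1-\eta e^{-2R_2}}+o(\tau). \tag{17}
$$

Compare this with scalar Gaussian test channels that use both rates in full. Given $U$, the squared correlation of $Y_1$ and $Y_2$ is $4\eta\tau\sinh^2R_1+O(\tau^2)$. A Gaussian $V$ therefore adds $2\eta\tau\sinh^2R_1\,(1-e^{-2R_2})+O(\tau^2)$, which corresponds to $\xi=0$. The ratio of the two gains tends to $1/(1-\eta e^{-2R_2})$. This is unbounded as $\eta\to1$ and $R_2\to0$.

The cooperation rate also creates a tradeoff. Since $\xi^\star>0$, the pair $(J_0+\varepsilon,d^\star+\varepsilon)$ lies outside $\mathcal D$ for small $\varepsilon>0$. Yet each of its coordinates occurs at an interior point of $\mathcal D$. Hence $\mathcal E(R_1,R_2)$ is not a rectangle for small $\tau$.

**Example 1.** Let $\eta=0.9$, $e^{2R_1}=4$, and $e^{2R_2}=5/4$. Then $J_\xi=3+9\xi^2$ and $B_\xi=1.8(1-\xi)^2$. The first-order losses are as follows.

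| Strategy | $d_1$ | $d_2$ |
|---|---|---|
| Zero-rate cooperation | 3 | 2.325 |
| Gaussian test channels ($\xi=0$) | 3 | 1.920 |
| Best for Detector 2 ($\xi^\star=9/14$) | 6.719 | 0.879 |

The optimal gain is $25/7$ times the Gaussian gain.

## IV. Results for Finite-Letter Extensions

The scheme above approaches $d^\star$ only as $k\to\infty$. The next theorem shows that no choice of auxiliaries in a fixed dimension attains it.

**Theorem 3 (Gap of the $k$-Letter Scheme).** Fix $\eta\in(0,1)$ and $R_1,R_2>0$. There are $c,K,\tau_0>0$ such that, for the source (7), all $\tau\le\tau_0$, and all $k\ge1$,

$$
\theta_2^{(k)}\le R_1-\frac\tau2\Big(d^\star+\frac ck\Big)+K\tau^2. \tag{18}
$$

*Proof:* See Appendix E. ∎

**Corollary 4 (Finite Alphabets).** For all $R_1,R_2>0$ and every $k\ge1$, there is a strictly positive pmf on finite alphabets that satisfies (1) and for which

$$
\max_{1\le i\le k}\theta_2^{(i)}<\theta_2^\star .
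$$

In particular, the inner bound of [8] is not tight for all sources of the form (1), at any pair of positive rates.

*Proof:* By (11) and (18), the strict inequality holds for the Gaussian source when $\tau$ is small. By (6), there is then a $k'$ with $\theta_2^{(k')}>\max_{i\le k}\theta_2^{(i)}$. By the second part of Proposition 1, some quantized version has a $k'$-letter exponent that still exceeds this maximum. Its $i$-letter exponents are no larger than those of the Gaussian source. Its pmf is positive because the Gaussian density is positive. ∎

## V. An Inequality for Compressible Scores

Let $X(t)$, $0\le t\le1$, be a standard Brownian motion in $\mathbb R^k$, and put $X^k=X(1)$. Let $U$ depend on the path only through $X(1)$. Write $\mathcal F_t$ for the $\sigma$-field generated by $U$ and the path up to time $t$. For $t<1$, the Föllmer drift and its energy are

$$
v(t)=\frac{\mathbb E[X(1)-X(t)\mid U,X(t)]}{1-t},\qquad j(t)=\frac1k\mathbb E|v(t)|^2. \tag{19}
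$$

A square-integrable function $S$ of $(U,X^k)$ is called the *score* of $U$ if $v(t)=\mathbb E[S\mid\mathcal F_t]$ for all $t<1$. For the test channel (15), this is the gradient (16), as Appendix C verifies.

**Theorem 5 (Score Inequality).** Suppose that $U$ has a score $S$, and put

$$
u=\frac1kI(U;X^k),\qquad J=\frac1k\mathbb E|S|^2,\qquad \delta=J-(e^{2u}-1).
$$

Let $V$ be any random variable with $I(V;X^k|U)\le kr$, and let $B=\frac1k\mathbb E\big|S-\mathbb E[S\mid U,V]\big|^2$. Then $\delta\ge0$ and

$$
\sqrt{(e^{2r}-1)\,\delta}\;+\;e^r\sqrt B\;\ge\;2\sinh u. \tag{20}
$$

The inequality is sharp. For all $u,r>0$ and $\xi\in(0,1)$, the two terms on the left can approach $2\xi\sinh u$ and $2(1-\xi)\sinh u$ as $k\to\infty$.

*Proof:* The inequality is proved in Appendix B, and its sharpness in Appendix C. ∎

**Remark 2.** The conditional Fisher information of $X^k$ given $U$ is $k(1+J)$, and its conditional entropy power is $e^{-2u}$. Thus $\delta\ge0$ is Stam's inequality. By (20), a score that can be compressed better than in the Gaussian case forces a definite deficit in that inequality.

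## VI. Summary and Conclusion

With independent detector observations, single-letter quantization is optimal for testing against independence at zero cooperation rate. At positive rates it is not optimal in general, and neither is any fixed-letter extension. For highly correlated Gaussian sources we found the exponents region to first order. It is attained by building the quantizer of Detector 1 into the test channel of the Sensor.

Several questions remain open. We have not determined the Gaussian region at fixed $\tau$. The source in Corollary 4, including its alphabets, depends on $k$ and on the rates. The corollary also does not exclude a single-letter characterization of a form different from (3)–(5).

## Appendix A: Proof of Proposition 1

Use a pair $(U,V)$ with probability $p$ and constants otherwise, and include the choice in $U$. This multiplies all informations in (4) and (5) by $p$. Since $R_1,R_2>0$, a vanishing excess in the rates can thus be removed at a vanishing cost in the exponents. We use this below without further comment.

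*Converse.* By data processing, $(1-\alpha_{i,n})\log(1/\beta_{i,n})-\log2$ is at most the divergence between the two laws of the data at Detector $i$. At Detector 1 this divergence is $I(M_1;Y_1^n)$. Under $\bar P$, the sequence $Y_2^n$ is independent of $(M_1,M_2)$. The divergence at Detector 2 is therefore

$$
D(P_{M_1M_2}\|\bar P_{M_1M_2})+I(M_1,M_2;Y_2^n)\le I(M_1;Y_1^n)+I(M_1,M_2;Y_2^n),
$$

because $M_2$ is a function of $(M_1,Y_1^n)$. Take $k=n$ and $(U,V)=(M_1,M_2)$.

*Achievability for finite alphabets.* Suppose that the sources and auxiliaries are finite-valued. By [8, Theorem 9], the exponents

$$
\min D(\tilde P_{UXY_1}\|P_{U|X}\bar P_{XY_1}),\qquad \min D(\tilde P_{UVXY_1Y_2}\|P_{U|X}P_{V|UY_1}\bar P)
$$

are jointly achievable for every $(U,V)\in\mathcal S_1(R_1,R_2)$. In the first minimum, $\tilde P$ agrees with $P$ on $(U,X)$ and $(U,Y_1)$. In the second, it agrees with $P$ on $(U,X)$, $(U,V,Y_1)$, and $(U,V,Y_2)$.

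Under (1), the first divergence is $I(U;Y_1)+I_{\tilde P}(X;Y_1|U)$. The second is

$$
I(U;Y_1)+I(U,V;Y_2)+I_{\tilde P}(Y_1;Y_2|U,V)+I_{\tilde P}(X;V,Y_1,Y_2|U).
$$

The terms computed under $\tilde P$ vanish for $\tilde P=P_{UVY_1}P_{Y_2|UV}P_{X|U}$. The minima thus equal the bounds (5) with $k=1$. Applying this to blocks of $k$ letters gives (5) for every $k$.

*Discretization.* We proceed as in [22] and use two standard facts.

- Along refining finite quantizations that generate the Borel $\sigma$-field, mutual informations converge. So do conditional entropies of a finite-valued variable.
- The conditional entropy of a variable with a fixed finite alphabet is uniformly continuous in total variation, whatever the conditioning alphabet.

Fix $(U,V)\in\mathcal S_k(R_1,R_2)$. By (3) and (4), all informations in (5) are finite. Make three replacements in turn.

1. Replace $V$ by a fine quantization. This preserves (3) and (4), and changes (5) arbitrarily little.
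2. Replace $U$ by a fine quantization $U'$, and draw $V$ from $P_{V|U'Y_1^k}$. By martingale convergence, the joint law of the sources, $U$, and $V$ changes arbitrarily little in total variation. Each $I(V;Y_i^k|U')$ is a difference of conditional entropies of $V$. By the two facts, all quantities in (4) and (5) change arbitrarily little.
3. Average the two test channels over the cells of a fine quantization of the sources. Both auxiliaries are now finite-valued, so the same reasoning applies.

Every point of $\mathcal E^{(k)}$ is therefore a limit of points obtained from quantized sources and finite auxiliaries. Those points are achievable.

Conversely, a pair $(U,V)$ for a quantized version is also a pair for the original source. It has the same rates in (4) and no smaller values in (5). ∎

## Appendix B: Proof of the Inequality in Theorem 5

The first lemma collects known properties of the drift [17]–[20].

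**Lemma 6.** In the setting of (19), the following hold.

a) The drift $v$ is an $(\mathcal F_t)$-martingale, so $j$ is nondecreasing. For $t'<t\le1$,

$$
\mathbb E[X(t)-X(t')\mid\mathcal F_{t'}]=(t-t')v(t').
$$

b) For $t\in[0,1]$,

$$
I(U;X(t))=\frac k2\int_0^tj. \tag{21}
$$

c) The function $t+1/j(t)$ is nonincreasing on $[0,1)$, where $1/0=\infty$.

d) For $t\in(0,1)$, the score of $U$ with respect to the standard Gaussian vector $X(t)/\sqrt t$ is $\sqrt t\,v(t)$.

*Proof:* By the Markov property, the conditioning in (19) may be replaced by $\mathcal F_t$. Given $(U,X(1))$, the path is a Brownian bridge. For the bridge, $(X(1)-X(t))/(1-t)$ is a martingale and is the conditional mean slope of every later increment. Conditioning on $\mathcal F_t$ proves a). Part d) follows from a) by Brownian scaling.

For b), $X(t)$ is the output of a Gaussian channel with input $X(1)$ and signal-to-noise ratio $t/(1-t)$. The I-MMSE identity [18] states that the derivative of the mutual information with respect to this ratio is half the minimum mean-square error. Knowing $U$ lowers that error by $k(1-t)^2j(t)$. Apply the identity to both terms of

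$$
I(U;X(t))=I(X(1);X(t))-I(X(1);X(t)|U).
$$

This gives (21) for $t<1$. Data processing and lower semicontinuity extend it to $t=1$.

For c), the conditional mean of $v(t)$ given only the path up to time $t$ is zero. Hence

$$
\mathbb E\langle v(t),X(t)-X(t')\rangle=0,\qquad t'<t<1. \tag{22}
$$

Put $\lambda=t-t'$ and consider the vectors $v(t)-v(t')$ and $X(t)-X(t')-\lambda v(t')$. By a) and (22), their expected inner product is $-k\lambda j(t')$. Their second moments are $k(j(t)-j(t'))$ and $k\lambda(1-\lambda j(t'))$. The Cauchy–Schwarz inequality then rearranges to $j(t)-j(t')\ge\lambda j(t)j(t')$, which is c). ∎

The main step bounds the information that the score carries through a Gaussian channel.

**Lemma 7.** Let $S,u,J,\delta$ be as in Theorem 5. Let $T=S+\sigma G$, where $\sigma>0$ and $G$ is an independent standard Gaussian vector. Define

$$
\Gamma=I(T;X^k|U)-\frac k2\log\left(1+\frac{4\sinh^2u}{\sigma^2+\delta}\right). \tag{23}
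$$

Then $\delta\ge0$ and $\Gamma\ge0$. Moreover, for every $A>1$ there is a $\gamma_A>0$, independent of $k$, such that $\Gamma\ge\gamma_A$ whenever $u,\delta,\sigma^2\in[1/A,A]$.

*Proof:* The case $u=0$ is immediate, so let $u>0$. Note that $j\le J$.

*Step 1: Comparison with the Gaussian profile.* Define

$$
j_*(t)=\frac1{(1-e^{-2u})^{-1}-t}.
$$

Then $j_*'=j_*^2$, $j_*(0)=1-e^{-2u}$, $j_*(1)=e^{2u}-1$, and $\int_0^1j_*=2u=\int_0^1j$.

The function $t+1/j_*(t)$ is constant. By Lemma 6c), once $j\ge j_*$ holds, it holds at all later times. Since the integrals agree, there is a $t_\circ\in[0,1)$ with $j\le j_*$ before $t_\circ$ and $j\ge j_*$ after it. In particular $J\ge j_*(1)$, that is, $\delta\ge0$.

*Step 2: A Cramér–Rao identity.* The pair $(U,T)$ also depends on the path only through $X(1)$. Let $\tilde v$ be its drift. Both $T$ and $\tilde v(t)$ have conditional mean $v(t)$ given $\mathcal F_t$.

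As $t\to1$, $v(t)\to S$ in $L^2$. So (22) gives $\mathbb E\langle S,X(1)-X(t)\rangle=0$ for every $t<1$. Therefore $\mathbb E\langle T,\tilde v(t)\rangle=0$. With $\Lambda=J+\sigma^2$, we obtain

$$
\mathbb E\langle T-v(t),\tilde v(t)-v(t)\rangle=-kj(t),\qquad \mathbb E|T-v(t)|^2=k(\Lambda-j(t)).
$$

Define

$$
\varphi(x)=\frac{x^2}{\Lambda-x},\qquad \zeta(t)=\tilde v(t)-v(t)+\frac{j(t)}{\Lambda-j(t)}\big(T-v(t)\big). \tag{24}
$$

Expanding the square shows that

$$
\mathbb E|\tilde v|^2-\mathbb E|v|^2=\mathbb E|\tilde v-v|^2=k\varphi(j)+\mathbb E|\zeta|^2 .
$$

Subtracting (21) for $U$ from (21) for $(U,T)$ yields

$$
I(T;X(t)|U)=\frac12\int_0^t\Big(k\varphi(j)+\mathbb E|\zeta|^2\Big),\qquad t\in[0,1]. \tag{25}
$$

*Step 3: Convexity.* Since $j_*'=j_*^2$ and $j_*(1)-j_*(0)=4\sinh^2u$,

$$
\int_0^1\varphi(j_*)=\log\frac{\Lambda-j_*(0)}{\Lambda-j_*(1)}=\log\left(1+\frac{4\sinh^2u}{\sigma^2+\delta}\right).
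$$

On $[0,\Lambda)$ we have $\varphi''\ge2/\Lambda$. Hence

$$
\varphi(j)-\varphi(j_*)\ge\varphi'(j_*)(j-j_*)+(j-j_*)^2/\Lambda .
$$

The linear term has a nonnegative integral. Indeed, subtracting the constant $\varphi'(j_*(t_\circ))$ from its first factor leaves the integral unchanged, and by Step 1 the two factors then have the same sign. Consequently,

$$
\Gamma\ge\frac k{2\Lambda}\int_0^1(j-j_*)^2+\frac12\int_0^1\mathbb E|\zeta|^2\ge0. \tag{26}
$$

*Step 4: The additive gap.* Let $u,\delta,\sigma^2\in[1/A,A]$. Below, $K_1,K_2,\dots$ depend only on $A$. Fix $\lambda\in(0,1/2]$. Choose $\gamma>0$, depending only on $A$ and $\lambda$, so that throughout this parameter range

$$
\gamma<\min\left\{\lambda,\ \frac{\lambda\delta^2}{8\Lambda},\ \frac{j_*(0)^2}{32\Lambda}\right\}.
$$

Suppose that $\Gamma\le\gamma$, and put $\bar t=1-\lambda/k$. Since $j$ and $j_*$ are nondecreasing, (26) forces

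$$
j(\bar t)\le j_*(1)+\frac\delta2=J-\frac\delta2,\qquad j(1/4)\ge\frac{j_*(0)}2. \tag{27}
$$

Otherwise the interval $[\bar t,1)$, or the interval $[0,1/4]$, would alone contribute more than $\gamma$.

Also by (26), some $t\in[1/4,1/2]$ satisfies $\mathbb E|\zeta(t)|^2\le8\gamma$. At this time, (24) gives

$$
S=\Big[v-\frac{\Lambda-j}{j}(\tilde v-v)-\sigma G\Big]+\frac{\Lambda-j}{j}\,\zeta .
$$

The ratio $(\Lambda-j)/j$ is bounded, by (27). Both drifts are conditional means of the Gaussian vector $(X(1)-X(t))/(1-t)$. So the bracket has $L^4$ norm at most $K_1\sqrt k$. By Hölder's inequality, every event $F$ satisfies

$$
\|S\,\mathbf 1_F\|_2\le K_2\sqrt k\,\big(\Pr[F]^{1/4}+\sqrt\lambda\big). \tag{28}
$$

Next, the chain $T-(U,X(1))-X(\bar t)$, together with (25) and (26), gives

$$
I\big(T;X(1)\mid U,X(\bar t)\big)=\frac12\int_{\bar t}^1\Big(k\varphi(j)+\mathbb E|\zeta|^2\Big)\le\frac{\lambda J^2}{2\sigma^2}+\gamma\le K_3\lambda .
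$$

Let $\tilde T$ have conditional law $P_{T|U,X(\bar t)}$ given $(U,X(\bar t),X(1))$. By Pinsker's inequality and maximal coupling, we can arrange that $F=\{\tilde T\ne T\}$ has probability at most $\sqrt{K_3\lambda}$.

We have $\mathbb E\langle S,T\rangle=kJ$ and $\mathbb E\langle S,\tilde T\rangle=kj(\bar t)$. Also, $\|T\|_2=\|\tilde T\|_2=\sqrt{k\Lambda}$. By (27) and (28),

$$
\frac{k\delta}2\le\mathbb E\langle S,T-\tilde T\rangle\le2\sqrt{k\Lambda}\,\|S\,\mathbf 1_F\|_2\le K_4\,k\,\lambda^{1/8}.
$$

This is impossible if $K_4\lambda^{1/8}<1/(2A)$. For such a $\lambda$, take $\gamma_A=\gamma$. ∎

We now prove (20). Take $G$ independent of $V$ as well. The Gaussian maximum-entropy bound gives

$$
I(T;X^k|U)\le I(V;X^k|U)+I(T;X^k|U,V)\le kr+\frac k2\log\Big(1+\frac B{\sigma^2}\Big).
$$

Together with (23), this yields, for every $\sigma>0$,

$$
e^{2(r-\Gamma/k)}\Big(1+\frac B{\sigma^2}\Big)\ge1+\frac{4\sinh^2u}{\sigma^2+\delta}. \tag{29}
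$$

Since $\Gamma\ge0$,

$$
4\sinh^2u\le(e^{2r}-1)\delta+e^{2r}B+(e^{2r}-1)\sigma^2+\frac{e^{2r}B\delta}{\sigma^2}.
$$

The infimum of the right-hand side over $\sigma>0$ is the square of the left-hand side of (20). ∎

## Appendix C: Achievability in Theorem 2 and Sharpness in Theorem 5

Let $(d_1,d_2)$ be an interior point of $\mathcal D$. Write $J'_\xi$ and $B'_\xi$ for the quantities (8) with $R_2'$ in place of $R_2$. By continuity, we can choose $\xi\in(0,1)$ and $R_2'\in(0,R_2)$ such that

$$
d_1>J'_\xi,\qquad d_2>(1-\eta)J'_\xi+\eta B'_\xi. \tag{30}
$$

We use the construction (12)–(15). Steps 1 and 2 concern the limit $k\to\infty$ and do not involve $\tau$.

*Step 1: The law of $W$.* We claim that

$$
\frac1k\mathbb E|W|^2\to s,\qquad \frac1k\mathbb E\langle q(W),W\rangle\to\rho\sqrt s,\qquad \frac1kh(W)\to\frac12\log(2\pi es). \tag{31}
$$

For $x>0$, define $g(x)=\frac a2x^2+b\rho x-\frac12\log(2\pi ex^2)$. Then $g''\ge a>0$. The minimum of $g$ is at $\sqrt s$, because $as+b\rho\sqrt s=1$.

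Let $\Theta$ be uniform on the unit sphere. For $\rho'\in(\rho,1)$, the cap $\{\langle c,\Theta\rangle\ge\rho'\sqrt k\}$ has probability $(1-\rho'^2)^{k/2}e^{o(k)}$. By (13) and the union bound,

$$
\mathbb E\max_{c\in\mathcal C}\langle c,\Theta\rangle\le(\rho+o(1))\sqrt k .
$$

The law of $W$ minimizes $\mathbb E\psi-h$ over all densities. Comparing it with $\mathcal N(0,sI)$ gives

$$
\frac1k\big(\mathbb E\psi(W)-h(W)\big)\le g(\sqrt s)+o(1).
$$

With $\mu=\mathbb E|W|/\sqrt k$, the left-hand side equals

$$
g(\mu)+\frac a2\left(\frac{\mathbb E|W|^2}k-\mu^2\right)+b\left(\frac{\mathbb E\langle q(W),W\rangle}k-\rho\mu\right)+\left(\frac12\log(2\pi e\mu^2)-\frac{h(W)}k\right).
$$

The first two parentheses are nonnegative, by Jensen's inequality and (13).

For the third, the entropy at a given mean norm is maximized by a density proportional to $e^{-\lambda|w|}$. Let $\omega_k$ be the volume of the unit ball. By Stirling's formula,

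$$
h(W)\le k+\log(k!\,\omega_k)+k\log\frac{\mu}{\sqrt k}=\frac k2\log(2\pi e\mu^2)+O(\log k).
$$

So the third parenthesis is at least $-o(1)$. It follows that $\mu\to\sqrt s$ and that all three parentheses tend to zero. This proves (31).

*Step 2: Rates and score.* Fix $\nu>0$. By (31), the entropy power inequality, and the Gaussian maximum-entropy bound,

$$
\frac1kI(X^k;X^k+\nu W)\to\frac12\log\Big(1+\frac1{\nu^2s}\Big).
$$

The limit is strictly decreasing in $\nu$ and equals $R_1$ at $\nu=1$. For each $k$, the left-hand side is continuous in $\nu$. For large $k$ there are thus factors $\nu_k\to1$ at which it equals $R_1$ exactly.

Replace $W$ by $\nu_kW$. This preserves (31). It also preserves the form (14), with coefficients $a_k\to a$ and $b_k\to b$. We now have

$$
I(U;X^k)=kR_1,\qquad \frac1kh(U)\to\frac12\log\big(2\pi e(1+s)\big).
$$

Put $Q=q(W)$ and $W'=W-\rho\sqrt s\,Q$. By (31), $\mathbb E|W'|^2/k\to s(1-\rho^2)=s'$. Since $U-\rho\sqrt s\,Q=X^k+W'$ and $X^k$ is independent of $W$,

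$$
\frac1kh(U|Q)\le\frac12\log\big(2\pi e(1+s')\big)+o(1).
$$

From $H(Q|U)=H(Q)-h(U)+h(U|Q)$ and (13), we obtain

$$
\frac1kH(Q|U)\le\frac12\log\frac s{s'}-\frac12\log\frac{1+s}{1+s'}+o(1)=R_2'+o(1). \tag{32}
$$

Let $S=a_kW+b_kQ$. By (31) and (12),

$$
\frac1k\mathbb E|S|^2\to a^2s+2ab\rho\sqrt s+b^2=\frac1s\Big(1+\xi^2\frac{s'}{s-s'}\Big)=J'_\xi. \tag{33}
$$

Define the estimator

$$
\hat S(U,c)=b_kc+a_k\Big(\rho\sqrt s\,c+\frac{s'}{1+s'}\big(U-\rho\sqrt s\,c\big)\Big).
$$

Then $S-\hat S(U,Q)=a_k(W'-s'X^k)/(1+s')$. Hence

$$
\frac1k\mathbb E|S-\hat S(U,Q)|^2\to\frac{a^2s'}{1+s'}=B'_\xi. \tag{34}
$$

The density of $W$ is Lipschitz. Suppose that $X^k=Z+Z'$, where $Z\sim\mathcal N(0,\kappa I)$ is independent of $Z'$. Gaussian integration by parts in $Z$, at fixed values of $U$ and $Z'$, gives

$$
\mathbb E[Z\mid U,Z']=\kappa\,\mathbb E[S\mid U,Z']. \tag{35}
$$

Taking $Z=X(1)-X(t)$ shows that $S$ is the score of $U$.

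The sharpness in Theorem 5 now follows from (32)–(34). Take $V=Q$ and $R_1=u$, and let $R_2'\uparrow r$. The first term in (20) then tends to $2\xi\sinh u$. The second has upper limit at most $2(1-\xi)\sinh u$, and (20) itself gives the matching lower limit.

*Step 3: The limit $\tau\to0$.* By (30) and (32)–(34), we can fix $k$ so large that $H(Q|U)<kR_2$ and

$$
\mathbb E|S|^2<kd_1,\qquad (1-\eta)\mathbb E|S|^2+\eta\,\mathbb E|S-\hat S(U,Q)|^2<kd_2. \tag{36}
$$

The pair (15) satisfies (3), and $V=q(W+Y_2^k+N^k)$. The map $q$ is locally constant outside finitely many hyperplanes. Hence $\Pr[V\ne Q]\to0$ as $\tau\to0$.

By Fano's inequality, $I(V;Y_1^k|U)\le H(V|U)<kR_2$ for small $\tau$, so (4) holds. Moreover, $\hat S(U,V)-\hat S(U,Q)$ is a fixed multiple of $V-Q$ and tends to zero in $L^2$.

Identify $Y_1^k$ with $X(1-\tau)$. By (21) and the bound $kj\le\mathbb E|S|^2$,

$$
I(U;Y_1^k)\ge kR_1-\frac\tau2\mathbb E|S|^2. \tag{37}
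$$

Now apply the integration by parts (35) to $Z=Y_2^k$, holding $Y_1^k$ and $N^k$ fixed. Since $V$ is a function of $(U,Y_1^k)$, this gives $\mathbb E[Y_2^k|U,V]=\eta\tau\,\mathbb E[S|U,V]$. The Gaussian maximum-entropy bound and the inequality $-\log(1-x)\ge x$ then yield

$$
I(U,V;Y_2^k)\ge\frac{\mathbb E\big|\mathbb E[Y_2^k|U,V]\big|^2}{2\eta\tau}\ge\frac{\eta\tau}2\Big(\mathbb E|S|^2-\mathbb E|S-\hat S(U,V)|^2\Big). \tag{38}
$$

By (36)–(38), the exponents $\theta_i=R_1-\tau d_i/2$ satisfy (5) for all small $\tau$. This proves part a). Letting $d_2\downarrow d^\star$, with $d_1>J_{\xi^\star}$, proves the lower bound in part c). ∎

## Appendix D: Converse to Theorem 2

Fix any $k$ and any $(U,V)\in\mathcal S_k(R_1,R_2)$. Define $\tilde d_1$ and $\tilde d_2$ by

$$
\frac1kI(U;Y_1^k)=R_1-\frac\tau2\tilde d_1,\qquad \frac1k\big(I(U;Y_1^k)+I(U,V;Y_2^k)\big)=R_1-\frac\tau2\tilde d_2 .
$$

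Put $t_1=1-\tau$ and $t_2=t_1+\eta\tau$. Realize the sources on one Brownian path:

$$
Y_1^k=X(t_1),\qquad Y_2^k=X(t_2)-X(t_1),\qquad X^k=X(1).
$$

Generate $U$ from $X(1)$, and $V$ from $(U,X(t_1))$, with independent randomness. Let $v$ and $j$ be as in (19). For $t\in[t_1,t_2]$, define

$$
Z(t)=X(t)-X(t_1),\qquad m(t)=\frac1k\mathbb E\big|v(t)-\mathbb E[v(t)\mid U,V,Z(t)]\big|^2 .
$$

Let $\bar j$ and $\bar m$ be the averages of $j$ and $m$ over $[t_1,t_2]$.

*Step 1: The exponents as integrals.* The process $Z$ is a Brownian motion, and $(U,V)$ depends on it only through its endpoint $Y_2^k$. The corresponding drift is

$$
\frac{\mathbb E[X(t_2)-X(t)\mid U,V,Z(t)]}{t_2-t}=\mathbb E[v(t)\mid U,V,Z(t)].
$$

This follows from Lemma 6a), because $V$ is conditionally independent of the path given $(U,X(t_1))$. By Lemma 6b) and Brownian scaling,

$$
I(U,V;Y_2^k)=\frac k2\int_{t_1}^{t_2}(j-m).
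$$

By (21) and (4), we also have $I(U;Y_1^k)\le kR_1-\frac k2\int_{t_1}^1j$. Hence

$$
\tau\tilde d_1\ge\int_{t_1}^1j,\qquad \tau\tilde d_2\ge\int_{t_2}^1j+\int_{t_1}^{t_2}m .
$$

Since $j$ is nondecreasing,

$$
\tilde d_1\ge\bar j,\qquad \tilde d_2\ge(1-\eta)\bar j+\eta\bar m. \tag{39}
$$

*Step 2: The rates at time $t$.* Let $t\in[t_1,t_2]$ and $u(t)=I(U;X(t))/k$. By Step 1,

$$
\frac1kI(U,V;Y_2^k)\le\frac{\eta\tau\bar j}2\le\frac{\eta\tau\tilde d_2}{2(1-\eta)} .
$$

The definition of $\tilde d_2$ and the monotonicity of $u(t)$ then give

$$
R_1\ge u(t)\ge u(t_1)\ge u_-:=R_1-\frac{\tau\tilde d_2}{2(1-\eta)}. \tag{40}
$$

Furthermore,

$$
\begin{aligned}
I\big(V,Z(t);X(t)\mid U\big)&\le I\big(Z(t);X(t),U\big)+I\big(V;X(t_1),Z(t)\mid U\big)\\
&=\frac k2\log\frac t{t_1}+I(V;Y_1^k|U)\ \le\ kr_+,
\end{aligned}\tag{41}
$$

where $r_+=R_2-\frac12\log(1-\tau)$. The equality uses the chains $Z(t)-X(t)-U$ and $V-(U,X(t_1))-Z(t)$.

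*Step 3: The score inequality.* Apply Theorem 5 to $X(t)/\sqrt t$, with $(V,Z(t))$ as the description. By Lemma 6d) and (41), its parameters are

$$
u=u(t),\qquad r=r_+,\qquad J=t\,j(t),\qquad B=t\,m(t). \tag{42}
$$

Suppose that $u_-\ge0$. Using $t\le1$ and $u(t)\ge u_-$, we obtain $j(t)\ge e^{2u_-}-1$ and

$$
\sqrt{(e^{2r_+}-1)\big(j(t)-e^{2u_-}+1\big)}+e^{r_+}\sqrt{m(t)}\ge2\sinh u_- . \tag{43}
$$

By concavity of the square root, the same two inequalities hold for $\bar j$ and $\bar m$. None of these bounds depends on $k$.

*Step 4: The limit.* Take any sequence $\tau\to0$, with arbitrary dimensions and auxiliaries, along which $\tilde d_2$ is bounded. Then $u_-\to R_1$ and $r_+\to R_2$. By (39), the pair $(\bar j,\bar m)$ converges along a subsequence to some $(J,B)$.

By (43), this limit satisfies $\delta:=J-e^{2R_1}+1\ge0$, and it satisfies (20) with $(u,r)=(R_1,R_2)$. Put

$$
\xi=\min\left\{1,\ \frac{\sqrt{(e^{2R_2}-1)\delta}}{2\sinh R_1}\right\}.
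$$

Then $J\ge J_\xi$ and $B\ge B_\xi$. Along the subsequence, (39) gives

$$
\liminf\tilde d_1\ge J_\xi,\qquad \liminf\tilde d_2\ge(1-\eta)J_\xi+\eta B_\xi\ge d^\star. \tag{44}
$$

Suppose that $(R_1-\tau d_1/2,\,R_1-\tau d_2/2)\in\mathcal E(R_1,R_2)$ along a sequence $\tau\to0$. Proposition 1 supplies auxiliaries with $\tilde d_i\le d_i+\tau$. By (44), $(d_1,d_2)\in\mathcal D$. This proves part b).

For part c), choose auxiliaries that attain $\theta_2^\star$ to within $\tau^2$. Their $\tilde d_2$ is bounded, by part a). Applying (44) along any sequence $\tau\to0$ gives the upper bound in (11). ∎

## Appendix E: Proof of Theorem 3

In the setting of Theorem 5, define

$$
L=(1-\eta)\delta+\eta B,\qquad \ell(u,r)=\frac{4\eta(1-\eta)\sinh^2u}{e^{2r}-\eta}.
$$

By (20) and the Cauchy–Schwarz inequality,

$$
4\sinh^2u\le L\left(\frac{e^{2r}-1}{1-\eta}+\frac{e^{2r}}\eta\right),
$$

that is, $L\ge\ell(u,r)$. When $u,r>0$, equality requires $\delta>0$ and $B>0$.

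We claim that there are $\varepsilon>0$ and $c\in(0,1]$, depending only on $(\eta,R_1,R_2)$, such that in every dimension $k$

$$
L\ge\ell(u,r)+\frac ck\qquad\text{whenever }|u-R_1|\le\varepsilon\text{ and }|r-R_2|\le\varepsilon. \tag{45}
$$

Put $\sigma^2=\eta B/(1-\eta)$. There are $\varepsilon\in(0,\frac12\min\{R_1,R_2\})$ and $A>1$ with the following property: the conditions on $(u,r)$ in (45), together with $L\le\ell(u,r)+\varepsilon$, force $u,\delta,\sigma^2\in[1/A,A]$. Otherwise, compactness would produce a pair $(\delta,B)$ that satisfies (20) at $(R_1,R_2)$ with $L=\ell(R_1,R_2)$ and $\delta B=0$. This contradicts the equality condition above.

If $L>\ell(u,r)+\varepsilon$, then (45) holds for any $c\le\varepsilon$. In the remaining case, Lemma 7 gives $\Gamma\ge\gamma_A$. Our choice of $\sigma$ makes $1+B/\sigma^2=1/\eta$ and $\sigma^2+\delta=L/(1-\eta)$. So (29) becomes

$$
\frac{4\eta(1-\eta)\sinh^2u}{L}\le e^{2(r-\Gamma/k)}-\eta\le e^{-2\gamma_A/k}\,(e^{2r}-\eta).
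$$

Thus $L\ge\ell(u,r)(1+2\gamma_A/k)$. Since $\ell$ is bounded away from zero on the range considered, (45) follows.

Now take $(U,V)\in\mathcal S_k(R_1,R_2)$ and use the notation of Appendix D. If $\tilde d_2>d^\star+1$, then already $\tilde d_2\ge d^\star+c/k$.

Otherwise, (40) and (41) give $u(t)=R_1+O(\tau)$ and $r_+=R_2+O(\tau)$. These estimates are uniform in $k$, in $(U,V)$, and in $t\in[t_1,t_2]$. For small $\tau$, we may therefore apply (45) with the parameters (42). This gives

$$
(1-\eta)j(t)+\eta\,m(t)\ge(1-\eta)\big(e^{2u(t)}-1\big)+\ell\big(u(t),r_+\big)+\frac ck\ge d^\star+\frac ck-2K\tau,
$$

where $K$ depends only on $(\eta,R_1,R_2)$. Averaging over $t$ and using (39) yields $\tilde d_2\ge d^\star+c/k-2K\tau$. This is (18). ∎
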